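# A DISTRIBUTION-FREE BERRY–ESSEEN THEOREM FOR MINIMAL SPANNING TREES

Claude

*Autonomous unpublished manuscript*

Let $F$ be a sum of bounded scores, each depending on one vertex and its neighbors in the minimal spanning tree of $n$ iid points in $\mathbb R^d$. It is shown that the Kolmogorov distance from the standardized $F$ to the normal law is at most $Cn(\log n)^2/\sigma^3$. Here $\sigma^2=\operatorname{var}F$, and $C$ depends only on $d$ and the bound on the scores. Nothing is assumed about the distribution of the points. When $\sigma^2$ is of order $n$, the rate is in general optimal up to the logarithmic factor. Applications are given to inverse regression under moment and nondegeneracy conditions, to the Friedman–Rafsky statistic for samples of comparable size from overlapping distributions, and to the length of the tree for every compactly supported distribution that is not purely singular, when $d\ge3$.

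*Key words and phrases.* Berry–Esseen bound, minimal spanning tree, runs test, sliced inverse regression, Stein's method.

## 1. Introduction

Many nonparametric procedures join observations that are close together and add up a score over the resulting graph. An example arises in sliced inverse regression [Li (1991)]. Let $(\mathbf X_i,\mathbf Y_i)$ be iid copies of a predictor $\mathbf X$ and a response $\mathbf Y\in\mathbb R^d$. Let $\tilde{\mathbf X}$ be the standardized predictor, and put

$$\boldsymbol\nu(\mathbf y)=E(\tilde{\mathbf X}\mid\mathbf Y=\mathbf y),\qquad \boldsymbol\Lambda=E[\boldsymbol\nu(\mathbf Y)\boldsymbol\nu(\mathbf Y)'].$$

Under the usual linearity and coverage conditions, the column space of $\boldsymbol\Lambda$ is the standardized effective dimension reduction space. Hsing (1999) estimated $\boldsymbol\Lambda$ by averaging products of predictors over the nearest neighbor graph of the responses. His variance bound requires no density, whereas his central limit theorem requires continuous ones. He suggested using other graphs, among them the minimal spanning tree, and drew attention to the unsettled limit theory of such graphs.

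For nearest neighbors, a normal approximation without densities was later given by Chatterjee (2008). The minimal spanning tree is harder, because the presence of an edge can depend on observations arbitrarily far away.

Steele (1988) proved the law of large numbers for its length under every compactly supported distribution; see also Aldous and Steele (1992). Central limit theorems were obtained through continuum percolation by Alexander (1996) and Kesten and Lee (1996) for homogeneous points. Lee (1997, 1999) treated vertex degrees, and distributions satisfying regularity conditions. For the length of the tree on homogeneous Poisson points, Chatterjee and Sen (2017) found a rate which is an unspecified power of $n$ when $d=2$ and a power of $\log n$ when $d\ge3$. Lachièze-Rey, Peccati and Yang (2022) extended their approach.

For the runs statistic of Friedman and Rafsky (1979), Henze and Penrose (1999) obtained the limit law under the null hypothesis. Under fixed alternatives with densities, Bhattacharya (2020) proved normality of the Poissonized statistic after centering at its conditional mean given the pooled sample.

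In this paper we remove the assumptions on the distribution, and at the same time obtain the rate $n^{-1/2}(\log n)^2$ for statistics with bounded scores and variance of order $n$. The only geometric property used is that the tree has bounded degrees.

The proof has two parts. The first is a general normal approximation theorem. It applies when the effect of one observation can be guessed, with error probability about $m^{-1/2}$, after an adaptive search that finds $m$ observations. The second part shows that the minimal spanning tree has this property under every distribution.

Several ingredients have earlier sources.

- The covariance identity is a version of the one in Chatterjee (2008).
- Resampling along an adaptive search comes from O'Donnell, Saks, Schramm and Servedio (2005). We combine it with a forward and backward martingale decomposition, in the spirit of Lyons and Zheng (1988).
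- The recursive treatment of the Kolmogorov distance follows Rinott and Rotar (1996).
- Lemma 8 adapts the fluctuation argument of Aizenman, Kesten and Newman (1987) and Gandolfi, Grimmett and Russo (1988). Hutchcroft (2020) obtained the volume exponent $1/2$ from that argument for percolation on unimodular transitive graphs.
- Two-cluster estimates were first combined with Stein's method for this tree by Chatterjee and Sen (2017).

Section 2 states the results, and the later sections contain the proofs.

## 2. Main results

Throughout, $n\ge3$ and $L=\log n$. For a random variable $F$ with finite variance $\sigma^2>0$, write

$$\rho(F)=\sup_x\,\bigl|P\bigl((F-EF)/\sigma\le x\bigr)-\Phi(x)\bigr|.$$

Let $\mathscr Z$ be a standard Borel space and $c:\mathscr Z^2\to\mathbb R$ a symmetric measurable cost. Call a finite set $S\subset\mathscr Z$ *generic* if its pairs have distinct costs. Such a set has a unique spanning tree $T(S)$ of least total cost. Let $N_S(v)$ be the set of neighbors of $v$ in $T(S)$. We make two assumptions.

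**(A)** The observations $Z_1,\dots,Z_n$ are independent, and each has one of the laws $\mu_1,\dots,\mu_\kappa$. Any finitely many independent draws from these laws are almost surely distinct and generic.

**(B)** For every generic $S$, all degrees in $T(S)$ are at most $D$.

For a measurable score $\psi$, which may depend on $n$, define

$$F(S)=\sum_{v\in S}\psi(v,N_S(v)),\qquad F=F(\{Z_1,\dots,Z_n\}).\tag{1}$$

This includes sums over edges and the number of vertices of a given degree.

**THEOREM 1.** *Assume* (A), (B), $|\psi|\le1$ *and* $\sigma^2=\operatorname{var}F>0$. *Then, for an absolute constant* $C$,

$$\rho(F)\le C\kappa D^{9/2}\,\frac{n(\log n)^2}{\sigma^3}.\tag{2}$$

The theorem covers all distributions on $\mathbb R^d$, with any norm. To see this, let each observation consist of a location $\mathbf Y_i$, an arbitrary mark, and an independent uniform variable $V_i$ on $[0,1]$. Order the pairs by $|\mathbf Y_i-\mathbf Y_j|$, and break ties by $|V_i-V_j|$. For almost every sample and all small $\eta>0$, this is the order given by the cost $|\mathbf y-\mathbf y'|+\eta|v-v'|$.

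That cost satisfies (A) and comes from a norm on $\mathbb R^{d+1}$. If $x$ and $y$ are tree neighbors of the origin, then $\|x-y\|>\max(\|x\|,\|y\|)$, and so $x/\|x\|$ and $y/\|y\|$ are at least distance 1 apart. Comparing volumes gives (B) with $D=3^{d+1}$. Letting $\eta\to0$ with $n$ fixed, we obtain (2) for the tie-broken tree. Trees in $\mathbb R^d$ are understood in this sense below.

If $\sigma^2$ is of order $n$, the bound (2) is of order $n^{-1/2}(\log n)^2$. An integer-valued $F$ with such a variance has $\rho(F)$ at least of order $n^{-1/2}$, so in general only the logarithm can be improved.

Some restriction on degrees is needed. With cost $x+y$ on $[0,1]$ the tree is a star. If the points carry independent fair signs and each leaf scores the sign of its neighbor, then $F=\pm(n-1)$. Large degrees also occur for functional data [Hörmann and Strenger (2025)].

The first application is to inverse regression. Assume that $\operatorname{var}(\mathbf X)$ is nonsingular. Let $T$ be the tree of $\mathbf Y_1,\dots,\mathbf Y_n$, and put

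$$\tilde{\boldsymbol\Lambda}_n=(2n)^{-1}\sum_{ij\in T}(\tilde{\mathbf X}_i\tilde{\mathbf X}_j'+\tilde{\mathbf X}_j\tilde{\mathbf X}_i').$$

Define $\boldsymbol\Lambda_n$ in the same way, standardizing by the sample mean and covariance. Let $K$ be the rank of $\boldsymbol\Lambda$, and let $\boldsymbol\Gamma(\mathbf y)=\operatorname{var}(\tilde{\mathbf X}\mid\mathbf Y=\mathbf y)$.

**THEOREM 2.** *Let* $\mathbf Y$ *have any distribution on* $\mathbb R^d$.

(a) *If* $E|\mathbf X|^4<\infty$, *then* $\boldsymbol\Lambda_n\to\boldsymbol\Lambda$ *in probability. The projection on the* $K$ *leading eigenvectors of* $\boldsymbol\Lambda_n$ *differs from the projection on the column space of* $\boldsymbol\Lambda$ *by* $O_P(n^{-1/2})$.

(b) *Suppose that* $E|\mathbf X|^{8+\varepsilon}<\infty$ *for some* $\varepsilon>0$, *and that* $\mathbf M$ *is a symmetric matrix with* $E\operatorname{tr}[(\mathbf M\boldsymbol\Gamma(\mathbf Y))^2]>0$. *Then* $\rho(\operatorname{tr}(\mathbf M\tilde{\boldsymbol\Lambda}_n))\to0$. *If* $\mathbf X$ *is bounded, the rate is* $O(n^{-1/2}(\log n)^2)$.

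No density and no continuity of $\boldsymbol\nu$ are required. On the other hand, (b) uses more moments than Hsing's theorem for nearest neighbors, and it does not identify a limiting variance.

Next, take independent samples of sizes $n_1$ and $n_2$ from laws $\mu_1$ and $\mu_2$ on $\mathbb R^d$, with $n=n_1+n_2$. The Friedman–Rafsky statistic $R_n$ counts the edges of the pooled tree that join different samples.

**THEOREM 3.** *Let* $\delta>0$. *Suppose that* $n_1,n_2\ge\delta n$ *and* $\sup_B|\mu_1(B)-\mu_2(B)|\le1-\delta$. *There is a constant* $C$, *depending only on* $d$ *and* $\delta$, *such that for* $n\ge C$,

$$\operatorname{var}R_n\ge n/C\qquad\text{and}\qquad\rho(R_n)\le Cn^{-1/2}(\log n)^2.$$

Finally, let $\ell_n$ be the Euclidean length of the tree on $n$ iid points with law $\mu$.

**THEOREM 4.** *Let* $\mu$ *have compact support in* $\mathbb R^d$ *and a nonzero absolutely continuous part.*

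(a) *If* $d\ge3$, *then* $\rho(\ell_n)=O\bigl(n^{-(d-2)/(2d+14)}(\log n)^2\bigr)$.

(b) *If* $d\ge2$, *and* $\mu$ *is supported on a cube on which it dominates a positive multiple of Lebesgue measure, then* $\rho(\ell_n)=O\bigl(n^{-1/2}(\log n)^{2+3/d}\bigr)$.

Thus, for $d\ge3$, the central limit theorem holds for every compactly supported law for which Steele's limit is nonzero. Part (b) includes the classical case of uniform points in a cube.

We now describe the general theorem behind these results. Let $\xi=(\xi_1,\dots,\xi_N)$ have independent coordinates in standard Borel spaces. A *question* is a pair $(j,Q)$, with $Q$ a measurable set. If $\xi_j\in Q$, the answer is the value of $\xi_j$, and we call this a *hit*. Otherwise the answer is "no."

An *exploration* asks a fixed finite number of questions, each chosen measurably from the earlier answers. Empty questions, with $Q=\varnothing$, are allowed, and they are the only ones asked about a coordinate already hit. A random variable is *$m$-local* if it is a function of the answers of an exploration that never scores more than $m$ hits. Only hits are counted, however many questions are asked. A function of an $m$-local and an $m'$-local variable is $(m+m')$-local.

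Say that $F$ has *differences bounded by* $b$ if, within some set of probability one, changing one coordinate changes $F$ by at most $b$. For $F=F(Z_1,\dots,Z_n)$, put $\Delta_i=F(Z)-F(Z^{(i)})$, where $Z^{(i)}$ has $Z_i$ replaced by an independent copy $\tilde Z_i$. Regarding $\Delta_i$ as a function of $n+1$ independent variables, define

$$\varepsilon_i(m)=\inf\{P(\Delta_i\ne H):H\text{ is }m\text{-local}\}.$$

**THEOREM 5.** *Let* $F$ *be a function of* $n$ *independent variables, with differences bounded by* $b$ *and variance* $\sigma^2>0$. *Suppose that* $A\ge\sqrt{\log n}$ *and*

$$n^{-1}\sum_{i=1}^n\varepsilon_i(m)\le Am^{-1/2},\qquad m=1,2,\dots.\tag{3}$$

*Then* $\rho(F)\le CA(\log n)^{3/2}nb^3/\sigma^3$ *for an absolute constant* $C$.

Theorem 5 is proved in Section 3 and Theorem 1 in Sections 4 and 5. In those sections $C$ denotes an absolute constant that may change from line to line. Theorems 2–4 are proved in Sections 6 and 7.

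## 3. Normal approximation by exploration

The first lemma says that the information gained from $m$ hits can be erased while changing $F$ by only about $\sqrt m$.

**LEMMA 6.** *Let* $F(\xi)$ *have differences bounded by* $b$. *Consider an exploration with at most* $m$ *hits, and let* $1\le u\le m$. *Then* $\xi$ *can be coupled with a vector* $\xi'$ *of the same law, independent of the answers given by* $\xi$, *so that*

$$P\bigl(|F(\xi)-F(\xi')|>12b\sqrt{mu}\bigr)\le5e^{-u}.$$

PROOF. Given the first $t$ answers, the coordinates are independent. Each is either known, or has its original law conditioned to avoid the sets already asked about. Denote this product law by $P_t$.

Start from a vector $\xi^0=\xi'$ with law $P_0$. Independently, generate a sequence $\alpha=(\alpha_t)$ having the law of the sequence of answers. We construct vectors $\xi^t$ whose conditional law given $\alpha$ is $P_t$.

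Let $(j,Q)$ be the question determined by $\alpha_1,\dots,\alpha_{t-1}$, and let $p_t$ be the conditional probability of a hit. Let $\beta_t$ be the answer that $\xi^{t-1}$ gives to this question. If $\beta_t$ is "no," put $\eta^t=\xi^{t-1}$. Otherwise obtain $\eta^t$ by redrawing coordinate $j$ from its law under $P_{t-1}$, conditioned on $Q^c$. The conditioning is omitted when $p_t=1$.

For an answer $a$, let $\eta^t[a]$ be $\eta^t$ if $a$ is "no," and otherwise $\eta^t$ with coordinate $j$ replaced by $a$. Then $\xi^{t-1}=\eta^t[\beta_t]$. Define

$$\xi^t=\eta^t[\alpha_t].$$

This vector has conditional law $P_t$. The last vector, which we call $\xi$, therefore has law $P_0$ and gives the answers $\alpha$. By construction $\xi'$ is independent of $\alpha$. All the vectors constructed have laws absolutely continuous with respect to $P_0$, so the bound on differences applies to them.

Put $g_t(a)=F(\eta^t[a])-F(\eta^t)$. Let $\bar g_t$ be its integral against the conditional law of $\alpha_t$ given the earlier answers. Then

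$$F(\xi)-F(\xi')=\sum_t\bigl(g_t(\alpha_t)-\bar g_t\bigr)-\sum_t\bigl(g_t(\beta_t)-\bar g_t\bigr).\tag{4}$$

The first sum is a martingale, since $\alpha_t$ can be drawn after $\eta^t$ has been constructed.

For the second sum, condition on all of $\alpha$. Then $\beta_t$ has the law used to define $\bar g_t$, and it is independent of $\eta^t$. The later stages use only $\eta^t$ and fresh randomness. Hence $\beta_t$ is conditionally independent of $(\eta^t,\eta^{t+1},\beta_{t+1},\dots)$, and the second sum is a martingale when read backward.

We have $|g_t|\le b$, and $g_t$ vanishes at "no." So both martingales have increments bounded by $2b$ and total conditional variance at most $b^2\sum_tp_t$.

If $h_t$ counts the hits among $\alpha_1,\dots,\alpha_t$, then $\exp\{(1-e^{-1})\sum_{s\le t}p_s-h_t\}$ is a supermartingale. Since $h_t\le m$, this gives $P(\sum_tp_t>4m)\le e^{-m}$.

By Freedman's (1975) inequality, for either martingale $M$,

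$$P\Bigl(|M|\ge x,\ \sum_tp_t\le4m\Bigr)\le2\exp\Bigl(-\frac{x^2}{2(4mb^2+2bx)}\Bigr).$$

For $x=6b\sqrt{mu}$ the right side is at most $2e^{-u}$. The lemma follows from (4). □

PROOF OF THEOREM 5. Write $W=(F-EF)/\sigma$ and $\rho=\rho(F)$. Fix $x\in\mathbb R$ and $\tau>0$. Let $h$ equal 1 on $(-\infty,x]$, equal 0 on $[x+\tau,\infty)$, and be linear in between. The Stein equation

$$f'(w)-wf(w)=h(w)-\int h\,d\Phi$$

has a solution with $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$ [Chen, Goldstein and Shao (2011), Lemma 2.4].

Put $\omega(w,\delta)=\sup_{|v|\le\delta}|f'(w+v)-f'(w)|$. The equation gives

$$\omega(w,\delta)\le2(1+|w|)\delta+\min(1,\delta/\tau)\,I(x-\delta\le w\le x+\tau+\delta).$$

The probability that $W$ lies in this interval is at most $\tau+2\delta+2\rho$. Consequently

$$E\omega(W,\delta)\le C\delta(1+\rho/\tau),\qquad\delta>0.\tag{5}$$

Let $Z^{[i]}=(\tilde Z_1,\dots,\tilde Z_i,Z_{i+1},\dots,Z_n)$ and $\tilde\Delta_i=F(Z^{[i-1]})-F(Z^{[i]})$. By telescoping, and then exchanging $Z_i$ with $\tilde Z_i$,

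$$\operatorname{cov}(g(Z),F)=\sum_iE[g(Z)\tilde\Delta_i]=\tfrac12\sum_iE\bigl[(g(Z)-g(Z^{(i)}))\tilde\Delta_i\bigr].$$

Put $G_i=\Delta_i\tilde\Delta_i/2$. Taking $g=F$ shows that $\sum_iEG_i=\sigma^2$, so $\sigma^2\le nb^2$. Taking $g=f(W)$ and using the mean value theorem gives

$$|E[f'(W)-Wf(W)]|\le\frac1{\sigma^2}\sum_i|\operatorname{cov}(G_i,f'(W))|+\frac{nb^2}{\sigma^2}E\omega(W,b/\sigma).\tag{6}$$

We split each $G_i$ by scale. Let $m_l=2^l\lceil L\rceil$ for $0\le l\le l_*$, where $l_*$ is the first index with $m_l\ge n+1$. There are at most $CL$ scales.

By (3), we can choose $m_l$-local approximations to the $\Delta_i$, with values in $[-b,b]$ and average error probability at most $2Am_l^{-1/2}$. At $l=l_*$ take $\Delta_i$ itself. The same rules, applied to $(Z^{[i-1]},\tilde Z_i)$, approximate $\tilde\Delta_i$.

Let $G_{i,l}$ be half the product of the two approximations. Put $G_{i,-1}=0$ and $H_{i,l}=G_{i,l}-G_{i,l-1}$. Then $G_i=\sum_lH_{i,l}$, and $H_{i,l}$ is a $4m_l$-local function of $(Z,\tilde Z)$. Moreover,

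$$|H_{i,l}|\le b^2,\qquad\sum_iE|H_{i,l}|\le Cnb^2Am_l^{-1/2}.\tag{7}$$

For $l=0$ the second inequality uses $A\ge\sqrt L$.

Apply Lemma 6 to the exploration defining $H_{i,l}$, with $u=L$. We obtain a copy $W'$ of $W$ that is independent of $H_{i,l}$. Except with probability $5/n$, it satisfies $|W-W'|\le\delta_l:=24b\sqrt{m_lL}/\sigma$. Hence

$$\begin{aligned}|\operatorname{cov}(H_{i,l},f'(W))|&=|E[H_{i,l}(f'(W)-f'(W'))]|\\&\le E|H_{i,l}|\;E\omega(W',\delta_l)+20b^2/n.\end{aligned}$$

Sum over $i$ and use (5) and (7). The powers of $m_l$ cancel, and $b^2\le nb^3/\sigma$, so

$$\sum_i|\operatorname{cov}(H_{i,l},f'(W))|\le CA\sqrt L\,\frac{nb^3}{\sigma}(1+\rho/\tau).$$

Summing over $l$ shows that (6) is at most $\gamma(1+\rho/\tau)$, where $\gamma=CAL^{3/2}nb^3/\sigma^3$. Since $x$ was arbitrary,

$$\rho\le\tau+\gamma(1+\rho/\tau).$$

The choice $\tau=2\gamma$ gives $\rho\le6\gamma$. □

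## 4. Large clusters

We will use two standard facts about a generic set $S$. A pair belongs to $T(S)$ exactly when its ends are not joined by a path of cheaper pairs. Also, two points joined by a path of pairs with costs below $t$ are joined by such a path within $T(S)$.

For $e=ab\in T(S)$, let $C_a$ and $C_b$ be the components of $a$ and $b$ in the graph of pairs cheaper than $e$. These are the two clusters that $e$ merges when edges are inserted in order of cost. Define

$$s(e)=\min(|C_a|,|C_b|).$$

For $J\subset S$, let $B(J)$ be the set of $w\in\mathscr Z$ with $c(w,x)<c(a,b)$ for some $x\in J$. Put

$$U(e)=B(C_a)\cap B(C_b).$$

A new point in $U(e)$ would link the two clusters by pairs cheaper than $e$.

**LEMMA 7.** *If* $|S|\le n$, *at most* $n/m$ *edges of* $T(S)$ *have* $s(e)\ge m$. *Consequently the* $k$*th largest value of* $s(e)$ *is at most* $n/k$, *and the sum of* $\sqrt{s(e)}$ *over any* $k$ *edges is at most* $2\sqrt{kn}$.

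PROOF. The case $m=1$ is clear. For $m\ge2$, insert the edges in order of cost and count the clusters with at least $m$ points. The count rises only when two clusters of fewer than $m$ points merge into one of at least $m$. The clusters so formed are disjoint, so this happens at most $n/m$ times. Every edge with $s(e)\ge m$ lowers the count by one. □

The next lemma is what frees the argument from assumptions on the distribution. It does not use (B).

**LEMMA 8.** *Assume* (A). *Let* $Z_i$ *be one of the* $n_r$ *observations with law* $\mu_r$, *and let* $S=\{Z_j:j\ne i\}$. *With probability at least* $1-n^{-2}$,

$$n_r\,\mu_r(U(e))\le C\bigl(\sqrt{s(e)L}+L\bigr)\qquad\text{for all }e\in T(S).\tag{8}$$

PROOF. We begin with a fact about $q\le n$ iid points with law $\mu_r$. Suppose that finitely many disjoint regions $Q_1,Q_2,\dots$ are inspected in turn, each chosen according to the points found in the earlier ones. Then, except with probability $n^{-5}$, every union $Q$ of consecutively inspected regions satisfies

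$$|q\mu_r(Q)-k(Q)|\le C\bigl(\sqrt{k(Q)L}+L\bigr),\tag{9}$$

where $k(Q)$ is the number of points in $Q$.

To prove this, generate the sample from $q$ independent uniform variables on $[0,1]$. Assign to $Q_t$ the next unused interval of length $\mu_r(Q_t)$. Give each index whose uniform variable falls in that interval an independent value from $\mu_r(\cdot\mid Q_t)$. At the end, treat the uninspected region in the same way. By induction on $t$ this produces the correct joint law.

A union of consecutive regions now corresponds to an interval. For uniform variables, (9) holds simultaneously over all intervals with the stated probability. This follows from Bernstein's inequality for intervals with endpoints in $n^{-1}\mathbb Z$, a union bound, and monotonicity.

Now fix an ordered pair of observations $a,b$ in $S$. Condition on them and on the observations from the other laws. There remain $q\ge n_r-3$ iid points with law $\mu_r$, which we call free.

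The component $C_a$ can be found by a search from $a$. For each point $x$ reached, inspect the part of $B(\{x\})$ that has not yet been inspected. We apply (9) to two searches.

The first search starts from $a$. It inspects $B(C_a)$. The free points in this set are exactly the free points of $C_a$. Let $k\le|C_a|$ be their number.

The second search starts from $b$ and, when it is complete, continues from $a$. Suppose that $ab\in T(S)$. Then the two components are distinct, so no point of $C_a$ lies in $B(C_b)$. The second stage therefore inspects $B(C_a)\setminus B(C_b)$ and finds the same $k$ free points.

Outside an event of probability $2n^{-5}$, it follows that whenever $ab\in T(S)$, both

$$q\mu_r(B(C_a))\qquad\text{and}\qquad q\mu_r(B(C_a)\setminus B(C_b))$$

are within $C(\sqrt{kL}+L)$ of $k$. Their difference is $q\mu_r(U(ab))$. A union bound over ordered pairs allows $C_a$ to be the smaller component, and proves (8). □

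## 5. Central limit theorem

Let $S^+=S\cup\{w\}$ be generic. Call an edge *deleted* if it belongs to $T(S)$ but not to $T(S^+)$. For distinct $z,z'\in S$, let $\lambda(z,z')$ be the costliest edge on the path between them in $T(S)$.

**LEMMA 9.** *Every edge of* $T(S^+)$ *not incident to* $w$ *belongs to* $T(S)$. *There are* $|N_{S^+}(w)|-1$ *deleted edges, and they are exactly the edges* $\lambda(z,z')$ *with* $z,z'$ *distinct neighbors of* $w$. *If* $e$ *is deleted, then* $w\in U(e)$.

PROOF. The first statement follows from the path criterion in Section 4, and the number of deleted edges follows by counting.

If $z,z'$ are neighbors of $w$, the path between them in $T(S)$ forms a cycle with $wz$ and $wz'$. The costliest edge of this cycle is not in $T(S^+)$, so it must be $\lambda(z,z')$.

Conversely, let $e=ab$ be deleted. The path from $a$ to $b$ in $T(S^+)$ consists of edges cheaper than $e$, so it passes through $w$. The two neighbors $z,z'$ of $w$ on this path lie in $C_a$ and $C_b$. Hence $e=\lambda(z,z')$ and $w\in U(e)$. □

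Under (B), inserting $w$ affects at most $3D$ terms of (1). Thus $F$ has differences bounded by $12D$.

Fix $m\ge1$, and call an edge of a tree *large* if $s(e)>m$ in that tree. Say that $(S,w)$ is *good* if both of the following hold:

(i) no large edge of $T(S^+)$ is incident to $w$ or to a neighbor of $w$;

(ii) no large edge of $T(S)$ is incident to an endpoint of a deleted edge.

In particular, (ii) implies that no deleted edge is large.

A *search step* starts from a finite set $J$ of known points and a region determined by the known points. Among the sample points in that region and outside $J$, it finds the point $z$, if there is one, that minimizes $\min_{x\in J}c(x,z)$.

**LEMMA 10.** *Assume* (B). *There is a procedure which, given* $w$, *uses at most* $10D^2m$ *search steps and returns* $F(S^+)-F(S)$ *whenever* $(S,w)$ *is good.*

PROOF. Prim's algorithm grows a tree from a point $z$ by repeatedly adding the cheapest pair that leaves the current tree. Each addition is one search step, and each added pair is an edge of the minimal spanning tree. Let $I_z$ be the result after $m$ steps, or the whole tree if that is reached first. For a tree edge $e=ab$,

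$$z\in C_a\ \text{ and }\ |C_a|\le m\quad\Longrightarrow\quad e\in I_z.\tag{10}$$

Indeed, the algorithm first fills $C_a$, and $e$ is the cheapest pair leaving $C_a$.

*Finding the neighbors of a point $v$.* We work in either $S$ or $S^+$. Having chosen $a_1,\dots,a_k$, let $a_{k+1}$ minimize $c(v,z)$ among the remaining points $z$ that satisfy $c(v,z)<c(a_j,z)$ for all $j\le k$. Stop when there is no such point.

In each triangle $va_ja_k$, the pair $a_ja_k$ is the costliest. So the minimal spanning tree of $v$ and the chosen points is a star, and by (B) the list has at most $D$ members.

Suppose that $z$ is not on the list, and let $j$ be the first index with $c(a_j,z)<c(v,z)$. Then $z$ was eligible at step $j$, so also $c(v,a_j)<c(v,z)$. Thus $vz$ is not a tree edge. The list therefore contains every neighbor of $v$.

Now compute $I_v$ and all the $I_{a_j}$. By (10), they contain every edge at $v$ that is not large. If no edge at $v$ is large, we have found its neighbors in at most $D+(D+1)m\le3Dm$ steps.

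*Finding the deleted edges.* By (i), the preceding method finds the neighbors of $w$ in $S^+$. For each such neighbor $z$, compute $I_z$ in $S$. Take two of them, $z$ and $z'$, and write $\lambda=\lambda(z,z')$. By Lemma 9 and (ii), $\lambda$ is not large. So (10) shows that $\lambda\in I_z\cup I_{z'}$.

If $I_z$ and $I_{z'}$ share a vertex, their union contains the path from $z$ to $z'$, and $\lambda$ is known. Suppose instead that they are disjoint. Prim's algorithm from $z$ uses no edge costlier than $\lambda$ before it reaches $z'$, and the same is true with the roles reversed. Hence $\lambda$ is the costliest edge of $I_z\cup I_{z'}$. In both cases it has been identified.

*Evaluating the change.* All added and deleted edges are now known. By (i), we can find the neighbors in $S^+$ of each neighbor of $w$. By (ii), we can find the neighbors in $S$ of each endpoint of a deleted edge. This determines the old and new neighbor sets of every affected vertex.

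The number of steps is at most $3D\cdot3Dm+Dm\le10D^2m$. On other inputs we stop at this budget and return an arbitrary value. □

When $I_z$ and $I_{z'}$ are disjoint, the procedure never finds the path that joins them. This is why Theorem 5 allows guesses that are occasionally wrong.

PROOF OF THEOREM 1. Take $w=Z_i$ and $S=\{Z_j:j\ne i\}$. By Lemma 7, condition (i) fails for at most $2(D+1)n/m$ indices $i$.

At most $k=2Dn/m$ edges of $T(S)$ have an endpoint on a large edge. If (ii) fails, then $Z_i\in U(e)$ for one of these edges. Since $Z_i$ is independent of $S$, Lemmas 7 and 8 bound the probability of this by

$$Cn_r^{-1}\bigl(\sqrt{knL}+kL\bigr)+n^{-2},$$

where $\mu_r$ is the law of $Z_i$. Summing over $i$, we obtain for $DL\le m\le n$

$$n^{-1}\sum_iP\bigl((S,Z_i)\text{ is not good}\bigr)\le C\kappa\sqrt{DL/m}.\tag{11}$$

For $m<DL$ this bound is trivial, and for $m>n$ there are no large edges.

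It remains to carry out search steps by questions. Choose a finite increasing list of thresholds, ending with $\infty$. For each threshold $t$ in turn, ask every unknown observation about the part of the search region where $\min_{x\in J}c(x,\cdot)\le t$. Stop at the first threshold for which this set contains an eligible point, whether known earlier or newly found.

If the thresholds separate all the pair costs, this performs the step correctly with at most one hit. By (A), they can be chosen to do so with probability arbitrarily close to 1.

Now $\Delta_i$ is the difference between the effects of inserting $Z_i$ and of inserting $\tilde Z_i$ into $S$. Reveal these two points and apply Lemma 10 to each, stopping if $22D^2m$ hits are reached. By (11),

$$n^{-1}\sum_i\varepsilon_i(22D^2m)\le C\kappa\sqrt{DL/m}.$$

Since $\varepsilon_i$ is nonincreasing and at most 1, condition (3) holds with $A=C\kappa D^{3/2}\sqrt L$. Theorem 5 with $b=12D$ gives (2). □

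## 6. Inverse regression

From here on, positive constants $c_0$ and $C$ may depend on the dimensions and, except in the proof of Theorem 3, on the distribution. Two standard inequalities will handle unbounded scores.

First, suppose that $\operatorname{var}(F-F')\le\theta^2\operatorname{var}F$ with $\theta\le1/2$. The standardized variables then differ by at most $2\theta$ in $L^2$. Using Chebyshev's inequality, we have

$$\operatorname{var}F'\ge\tfrac14\operatorname{var}F,\qquad\rho(F)\le\rho(F')+5\theta^{2/3}.\tag{12}$$

Second, if $R_{-i}$ is the statistic $R$ computed without observation $i$, the Efron–Stein inequality gives

$$\operatorname{var}R\le\sum_iE(R-R_{-i})^2.\tag{13}$$

PROOF OF THEOREM 2. We may take $\mathbf X$ to be standardized. Root $T$ at observation 1, and let $i*$ be the parent of $i\ge2$. We claim that for square integrable $g$ and $h$,

$$n^{-1}\sum_{i\ge2}g(\mathbf Y_i)h(\mathbf Y_{i*})\to E[g(\mathbf Y)h(\mathbf Y)]\quad\text{in }L^1.\tag{14}$$

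It suffices to show that $n^{-1}E\sum_{i\ge2}|h(\mathbf Y_i)-h(\mathbf Y_{i*})|^2\to0$. By the degree bound and approximation in $L^2$, we may assume that $h$ is bounded and uniformly continuous.

Fix $r>0$ and a ball. Consider the clusters formed by pairs at distance at most $r$. The number of clusters meeting the ball is bounded in $n$. The tree edges longer than $r$ with both ends in the ball form a forest on these clusters, so their number is also bounded. The expected proportion of edges with an end outside the ball is small when the ball is large. This proves (14).

(a) Let $\bar{\boldsymbol\Lambda}_n$ be the conditional mean of $\tilde{\boldsymbol\Lambda}_n$ given the responses and the tie-breaking variables. By (14), $\bar{\boldsymbol\Lambda}_n\to\boldsymbol\Lambda$ in probability. As in Hsing (1999), its column space lies in that of $\boldsymbol\Lambda$, because $\boldsymbol\nu(\mathbf Y)$ does almost surely. With probability tending to 1, its $K$ leading eigenvectors therefore span exactly that space.

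Terms from disjoint edges are conditionally independent, so the degree bound gives $E|\tilde{\boldsymbol\Lambda}_n-\bar{\boldsymbol\Lambda}_n|^2=O(n^{-1})$. The sample mean and covariance are root-$n$ consistent, so $\boldsymbol\Lambda_n-\tilde{\boldsymbol\Lambda}_n=O_P(n^{-1/2})$. A spectral projection is locally Lipschitz at an eigenvalue gap, and (a) follows.

(b) Let $F=n\operatorname{tr}(\mathbf M\tilde{\boldsymbol\Lambda}_n)=\sum_{ij\in T}\mathbf X_i'\mathbf M\mathbf X_j$, and write $\mathbf X_i=\boldsymbol\nu(\mathbf Y_i)+\mathbf e_i$. Under the same conditioning, the terms $\mathbf e_i'\mathbf M\mathbf e_j$ are uncorrelated with each other and with the terms linear in the $\mathbf e_i$. By (14), for large $n$,

$$\operatorname{var}F\ge E\sum_{ij\in T}\operatorname{tr}[\mathbf M\boldsymbol\Gamma(\mathbf Y_i)\mathbf M\boldsymbol\Gamma(\mathbf Y_j)]\ge c_0n.$$

If $\mathbf X$ is bounded, Theorem 1 now gives the result.

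In general, let $F_t$ retain only the edges with $|\mathbf X_i|,|\mathbf X_j|\le t$, where $t=n^{1/13}$. Write $F-F_t=\sum_{e\in T}r(e)$. Then $|r(ij)|\le C(\varphi_i+\varphi_j)$, with $\varphi_i=|\mathbf X_i|^2I(|\mathbf X_i|>t)$.

Apply (13). By symmetry and the degree bound, the added edges contribute at most $CnE\varphi_1^2$. Let $\mu$ be the law of one observation and $S$ a sample of size $n-1$. By Lemma 9, the deleted edges contribute at most

$$CnE\sum_{e\in T(S)}r(e)^2\mu(U(e))\le Cn\,(nE\varphi_1^4)^{1/2}\Bigl(E\sum_{e\in T(S)}\mu(U(e))^2\Bigr)^{1/2}.$$

Lemma 7 gives $\sum_es(e)\le n(1+L)$, so by Lemma 8 the last expectation is at most $CL^2/n$. Hence

$$\operatorname{var}(F-F_t)\le CnL(E\varphi_1^4)^{1/2}\le CnLt^{-\varepsilon/2}=o(n).$$

By (12) and Theorem 1, $\rho(F)\le Ct^6L^2n^{-1/2}+o(1)\to0$. □

## 7. The runs statistic and the length

PROOF OF THEOREM 3. Include the sample label in each observation. Then $R_n$ has the form (1) with scores bounded by $D/2$, so only the variance bound needs proof.

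Write $\mu_r=\delta\mu_0+(1-\delta)\mu_r'$ for $r=1,2$, and generate the samples from these mixtures. Put $q=\lfloor\delta^2n/2\rfloor$. For large $n$, with probability at least $1/2$, each sample has at least $q$ draws from $\mu_0$. Condition on mixture choices for which this is so. Let $J$ consist of the first $q$ such draws in each sample, and condition also on the set $J'$ of all other observations.

We first count the edges within $J$. Suppose that $k$ iid points from $\mu_0$ are added to $J'$. Let $\pi(k)$ be the probability that the nearest neighbor of the first added point is another added point. Then

$$\pi(k)=E[1-(1-p)^{k-1}],$$

where $p$ is the conditional probability that a new draw is nearer to the first point than all of $J'$.

Nearest neighbor pairs are tree edges, so at most $Dn$ added points have their nearest neighbor in $J'$. Hence $\pi(2Dn)\ge1/2$. By concavity in $k-1$, we get $\pi(2q)\ge(2q-1)/(4Dn)$. The expected number of tree edges within $J$ is thus at least $q\pi(2q)\ge c_0n$.

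Form $q$ couples by matching the $j$th selected draws of the two samples. Given the unlabeled set $J$, this is a uniform random matching. Call an edge $xy$ within $J$ *simple* if it joins two different couples and is the only tree edge between them.

Let $x',y'$ be the partners of $x,y$. The edge can fail to be simple only if $x'$ is $y$ or a neighbor of $y$, or if $y'$ is a neighbor of $x$ or $x'$. This has probability $O(D/q)$. So the expected number of simple edges is at least $c_0n$ for large $n$.

Finally, condition on the unordered couples. The labels within them are determined by independent fair signs, and $R_n$ is a polynomial of degree at most two in these signs. Each simple edge gives a different product of two signs, with coefficient $\pm1/2$. The conditional variance is therefore at least one quarter of the number of simple edges. Taking expectations completes the proof. □

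The variance bound for the length uses a familiar conditioning argument; compare Avram and Bertsimas (1993).

**LEMMA 11.** *If* $d\ge2$ *and* $\mu$ *is as in Theorem* 4, *then* $\operatorname{var}(n^{1/d}\ell_n)\ge c_0n$ *for large* $n$.

PROOF. Use dyadic cubes of side $h$, where $1\le nh^d<2^d$. Choose $a>1$ so that the density of the absolutely continuous part lies in $[1/a,a]$ on a set of positive Lebesgue measure. Fix a small $\eta>0$. Call a cube $Q$ regular if $|\mu-g_Q\,\mathrm{Leb}|(Q)\le\eta h^d$ for some constant $g_Q\in[1/a,a]$. By Lebesgue's differentiation theorem, at least $c_0n$ cubes are regular for large $n$.

Rescale a regular cube to $[-4,4]^d$. Take a maximal $0.01$-separated subset of the unit sphere, and place a ball of radius $0.004$ around each of its points. Call the cube *special* if it contains exactly one observation in each of these balls, one in the central ball of radius $1/4$, and no others. If $\eta$ is small enough, the probability of this is bounded away from zero.

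In a special cube, let $w$ be the central point and call the others shell points. Each point of the unit sphere is within $0.014$ of a shell point. Since the sphere is connected, the shell points are linked by steps shorter than $0.03$, while all are farther than $0.7$ from $w$. Among them, only the nearest can be a tree neighbor of $w$.

If $z$ is outside the cube, a shell point near $z/|z|$ is closer to both $w$ and $z$ than they are to each other. So $w$ is a leaf, attached to its nearest shell point.

Condition on which cubes are special, on the indices of their central points, and on all other observations. The central points are then independent, and $\ell_n$ is a constant plus the sum of their distances to their shells.

In rescaled units, this distance exceeds $0.94$ if $|w|\le0.05$, and is below $0.82$ if $|w|\ge0.2$. For small $\eta$, both events have conditional probability bounded away from zero. Each special cube thus contributes at least $c_0h^2$ to the conditional variance, and the lemma follows. □

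PROOF OF THEOREM 4. Put $F=n^{1/d}\ell_n$ and $F_t=\sum_{e\in T}\min(n^{1/d}|e|,t)$. Whenever $\operatorname{var}(F-F_t)=o(n)$, Lemma 11, (12) and Theorem 1 give

$$\rho(F)\le Ct^3L^2n^{-1/2}+C\bigl(n^{-1}\operatorname{var}(F-F_t)\bigr)^{1/3}.\tag{15}$$

(a) Let $r_i$ be $n^{1/d}$ times the length of the longest edge at observation $i$. The edge $\lambda(z,z')$ is no longer than $|z-z'|$. By Lemma 9, all edges changed by inserting observation $i$ therefore have scaled length at most $2r_i$. So (13) gives

$$\operatorname{var}(F-F_t)\le CE\sum_ir_i^2I(r_i>t/2).$$

The number of tree edges longer than $r$ is one less than the number of clusters formed by pairs at distance at most $r$. Since the support is bounded, it is at most $Cr^{-d}$. Thus at most $Cnx^{-d}$ of the $r_i$ exceed $x$. For $d\ge3$, integration yields $\operatorname{var}(F-F_t)\le Cnt^{2-d}$. Taking $t=n^{3/(2d+14)}$ in (15) proves (a).

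(b) Divide the cube into equal subcubes whose volume is a sufficiently large multiple of $L/n$. With probability at least $1-n^{-6}$, all of them are occupied. On that event $F=F_t$ for $t=CL^{1/d}$. Since $0\le F-F_t\le Cn^{3/2}$ always, $\operatorname{var}(F-F_t)\le Cn^{-3}$. Now (15) proves (b). □

## REFERENCES

AIZENMAN, M., KESTEN, H. and NEWMAN, C. M. (1987). Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Comm. Math. Phys.* **111** 505–531.

ALDOUS, D. and STEELE, J. M. (1992). Asymptotics for Euclidean minimal spanning trees on random points. *Probab. Theory Related Fields* **92** 247–258.

ALEXANDER, K. S. (1996). The RSW theorem for continuum percolation and the CLT for Euclidean minimal spanning trees. *Ann. Appl. Probab.* **6** 466–494.

AVRAM, F. and BERTSIMAS, D. (1993). On central limit theorems in geometrical probability. *Ann. Appl. Probab.* **3** 1033–1046.

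BHATTACHARYA, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Ann. Statist.* **48** 2879–2903.

CHATTERJEE, S. (2008). A new method of normal approximation. *Ann. Probab.* **36** 1584–1610.

CHATTERJEE, S. and SEN, S. (2017). Minimal spanning trees and Stein's method. *Ann. Appl. Probab.* **27** 1588–1645.

CHEN, L. H. Y., GOLDSTEIN, L. and SHAO, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer, Heidelberg.

FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

FRIEDMAN, J. H. and RAFSKY, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.* **7** 697–717.

GANDOLFI, A., GRIMMETT, G. and RUSSO, L. (1988). On the uniqueness of the infinite cluster in the percolation model. *Comm. Math. Phys.* **114** 549–552.

HENZE, N. and PENROSE, M. D. (1999). On the multivariate runs test. *Ann. Statist.* **27** 290–298.

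HÖRMANN, S. and STRENGER, D. (2025). Azadkia–Chatterjee's dependence coefficient for infinite dimensional data. arXiv:2405.07732.

HSING, T. (1999). Nearest neighbor inverse regression. *Ann. Statist.* **27** 697–731.

HUTCHCROFT, T. (2020). Locality of the critical probability for transitive graphs of exponential growth. *Ann. Probab.* **48** 1352–1371.

KESTEN, H. and LEE, S. (1996). The central limit theorem for weighted minimal spanning trees on random points. *Ann. Appl. Probab.* **6** 495–527.

LACHIÈZE-REY, R., PECCATI, G. and YANG, X. (2022). Quantitative two-scale stabilization on the Poisson space. *Ann. Appl. Probab.* **32** 3085–3145.

LEE, S. (1997). The central limit theorem for Euclidean minimal spanning trees I. *Ann. Appl. Probab.* **7** 996–1020.

LEE, S. (1999). The central limit theorem for Euclidean minimal spanning trees II. *Adv. in Appl. Probab.* **31** 969–984.

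LI, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86** 316–342.

LYONS, T. J. and ZHENG, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

O'DONNELL, R., SAKS, M., SCHRAMM, O. and SERVEDIO, R. A. (2005). Every decision tree has an influential variable. In *Proc. 46th IEEE Symposium on Foundations of Computer Science* 31–39.

RINOTT, Y. and ROTAR, V. (1996). A multivariate CLT for local dependence with $n^{-1/2}\log n$ rate and applications to multivariate graph related statistics. *J. Multivariate Anal.* **56** 333–350.

STEELE, J. M. (1988). Growth rates of Euclidean minimal spanning trees with power weighted edges. *Ann. Probab.* **16** 1767–1787.
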